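# REVERSE CONVEX PROBLEMS OVER POLYTOPES: FINITE OPTIMALITY CONDITIONS OF ASYMPTOTICALLY OPTIMAL SIZE

Claude

*Autonomous unpublished manuscript*

We give a necessary and sufficient global optimality condition for linear programs over a polytope with one additional, possibly nonsmooth, reverse convex constraint. It needs no constraint qualification. It consists of finitely many linear programs whose objectives are explicit and independent of the right-hand side, the reverse convex constraint and the tested point. For a positive definite quadratic constraint and $m$ linear inequalities in $\mathbb R^n$, we study the smallest resolving sets that are independent of the right-hand side and the tested point. Their worst-case size is asymptotic to McMullen's upper bound number as $m/n^2\to\infty$, and is within a factor $O(n^{3/2}\log n)$ of it for all $m>n\ge2$.

## 1. Introduction

This paper deals with the reverse convex problem

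$$\text{minimize } f(x)\quad\text{subject to } x\in S,\quad g(x)\ge0, \tag{RP}$$

where $n\ge2$, the functions $f,g:\mathbb R^n\to\mathbb R$ are convex, and $S\subset\mathbb R^n$ is nonempty, convex and compact.

Global solutions of (RP) have been characterized by a convex maximization problem (Tuy [20]), by subdifferentials along the level set $g=0$ (Strekalovsky [17], Tseveendorj [19]), and by $\varepsilon$-subdifferentials (Hiriart-Urruty [9]; for approximate solutions, El Maghri and Sellak [5]). Our starting point is [19, Theorems 2.3 and 2.5]. Under regularity assumptions, these characterize a global solution $z$ by

$$\partial g(y)\cap N(F(z),y)\ne\emptyset\quad\text{whenever } g(y)=0, \tag{1.1}$$

where $F(z)=\{x\in S\mid f(x)\le f(z)\}$. Each $y$ gives one linearized problem over $F(z)$, so (1.1) involves a continuum of such problems.

Algorithms based on (1.1) keep only finitely many points $y$. A finite choice that still detects nonoptimality is called a resolving set [18, 19]. For a linear objective, $m$ linear inequalities and a quadratic $g$, a set of $m+1$ points is proposed in [19, Proposition 4.1]. We will see that it works only if ties in the linearized problems are broken favourably.

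Our aim is to replace (1.1) by an exact finite condition and to find how many linearized problems such a condition needs. For $m>n$ put

$$U(m,n)=\binom{m-n+k}{k}+\binom{m-n+l}{l},\qquad k=\Big\lfloor\frac n2\Big\rfloor,\quad l=n-1-k. \tag{1.2}$$

This is the largest number of vertices of an $n$-dimensional polytope with $m$ facets, and it is attained by the polar of a cyclic polytope [12]. We prove the following.

- If $F(z)$ is a polytope given by $M$ inequalities, then at most $U(M+n,n)$ explicit linear programs decide whether $z$ is a global solution. For linear $f$ this holds for every convex $g$. For other $f$ we use the constraint qualification of [19] (Theorem 2.6).
- If $F(z)$ is not a polytope and $z$ does not minimize $f$ on $S$, no finite condition of this form is valid for all convex $g$ (Proposition 2.4).
- In the setting of [19, Proposition 4.1], let $\rho(m,n)$ be the worst-case size of a smallest resolving set that serves all right-hand sides, all tested points and all ways of breaking ties. Then (Theorem 4.3)

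$$U(m,n)-2\le\rho(m,n)\le\min\{U(m+n+1,n),\ 35\,n^{3/2}(\ln n)\,U(m,n)\}.$$

For fixed $n$, our condition uses $O(M^{\lfloor n/2\rfloor})$ objectives. The general constructions known to us that are also independent of the right-hand side use $\binom Mn$ objectives (one per basis) or $O(M^{(n-1)^2})$ objectives (the edge-direction method of Onn and Rothblum [13]).

Section 2 contains the optimality conditions. Section 3 turns them into a finite algorithm, and Section 4 is devoted to the size of resolving sets.

We write $\operatorname{cl}$ and $\operatorname{co}$ for the closure and the convex hull, $\|\cdot\|$ for the Euclidean norm, and $N(F,y)=\{y^*\mid\langle y^*,x-y\rangle\le0\ \ \forall x\in F\}$. The letters $k,l$ always have the meaning given in (1.2).

## 2. Finite necessary and sufficient optimality conditions

Let $D=\{x\in S\mid g(x)\ge0\}$. A point of $D$ that minimizes $f$ on $S$ is obviously a global solution, so we set this case aside.

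*Assumption 2.1.* The point $z$ belongs to $D$, and $f(z)>\min_Sf$.

The constraint qualification of [19], which we impose only where stated, is

$$\forall y\in S \text{ with } g(y)=0\quad\exists y^*\in\partial g(y),\ \exists h\in S:\quad\langle y^*,h-y\rangle>0. \tag{CQ}$$

Given a set $C\subset\mathbb R^n$, choose for each $c\in C$ an arbitrary solution $u(c)$ of the linearized problem

$$\text{maximize }\langle c,x\rangle\quad\text{subject to } x\in F(z). \tag{2.1}$$

We study the following test:

$$\begin{aligned}&g(u(c))\le0&&\text{for all } c\in C,\\ &g(u(c))<0&&\text{for all } c\in C\text{ with } f(u(c))<f(z).\end{aligned} \tag{T}$$

*Definition 2.2.* A set $C$ is *complete* for a nonempty compact convex set $F$ if $F=\operatorname{cl}\operatorname{co}\{u(c)\mid c\in C\}$ for every choice of maximizers $u(c)$ of $\langle c,\cdot\rangle$ on $F$.

A dense subset of the unit sphere is complete for every $F$, since the two sets in the definition then have the same support function.

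The next statement applies to general convex data. It restates, in terms of (T), the classical reduction of (RP) to the inclusion $F(z)\subset\{g\le0\}$ (cf. [17, 19, 20]).

**PROPOSITION 2.3.** *Let Assumption 2.1 hold, and let $C$ be complete for $F(z)$.*

(i) *If $z$ is a global solution of (RP), then (T) holds.*

(ii) *If (CQ) and the first line of (T) hold, then $z$ is a global solution.*

(iii) *If $f$ is linear, $F(z)$ is a polytope and (T) holds, then $z$ is a global solution.*

*Proof.* (i) Let $u\in F(z)$, and let $w$ minimize $f$ on $S$. If $g(u)>0$, then for small $t>0$ the point $(1-t)u+tw$ is feasible and better than $z$. If $g(u)\ge0$ and $f(u)<f(z)$, then $u$ itself is feasible and better than $z$. Both cases are impossible.

For (ii) and (iii), completeness and the first line of (T) give $g\le0$ on $F(z)$. Suppose that $x\in D$ and $f(x)<f(z)$. Then $g(x)=0$.

(ii) Take $y^*$ and $h$ from (CQ) at $y=x$. For small $t>0$ the point $x+t(h-x)$ lies in $F(z)$, while
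$$g(x+t(h-x))\ge t\langle y^*,h-x\rangle>0.$$
This is a contradiction.

(iii) Every vertex $v$ of $F(z)$ is the unique solution of (2.1) for some $c\in C$. Otherwise all the $u(c)$ could be chosen among the other vertices, contrary to completeness. Thus (T) applies to all vertices.

Write $x=\sum\lambda_iv^i$ as a convex combination of vertices with positive weights. From $0=g(x)\le\sum\lambda_ig(v^i)\le0$ we get $g(v^i)=0$ for all $i$. By linearity, $f(v^i)<f(z)$ for some $i$. This contradicts the second line of (T). $\square$

A finite set $C$ can serve all convex $g$ only in the polyhedral case.

**PROPOSITION 2.4.** *Let Assumption 2.1 hold, let $C$ be finite, and suppose that $F(z)$ is not a polytope. For any choice of the $u(c)$ there is a convex function $\tilde g$ with $\tilde g(z)=0$ such that, with $\tilde g$ in place of $g$, (T) holds but $z$ is not a global solution.*

*Proof.* The polytope $P=\operatorname{co}(\{z\}\cup\{u(c)\mid c\in C\})$ is a proper closed subset of $F(z)$. Move a point of $F(z)\setminus P$ slightly towards a minimizer of $f$ on $S$. This gives $\bar x\in S\setminus P$ with $f(\bar x)<f(z)$. Put
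$$\tilde g(x)=f(x)-f(z)+\lambda\operatorname{dist}(x,P),\qquad\lambda>0.$$
Then $\tilde g(z)=0$ and (T) holds, while $\tilde g(\bar x)>0$ for large $\lambda$. $\square$

For the rest of this section we therefore consider nonempty bounded sets of the form

$$P(b)=\{x\mid\langle a^i,x\rangle\le b_i,\ i=1,\dots,M\}. \tag{2.2}$$

Boundedness implies $M>n$. No general position or nondegeneracy is assumed. Call $B\subset\{1,\dots,M\}$ a *basis* if $(a^i)_{i\in B}$ is a basis of $\mathbb R^n$, and put
$$K_B=\Big\{\sum_{i\in B}\lambda_ia^i\ \Big|\ \lambda_i>0\text{ for all } i\in B\Big\}.$$

**LEMMA 2.5.** *A set that meets $K_B$ for every basis $B$ is complete for every nonempty bounded $P(b)$.*

*Proof.* A vertex $v$ of $P(b)$ has a basis $B$ of active constraints. For $c=\sum_{i\in B}\lambda_ia^i\in K_B$ and $x\in P(b)$,
$$\langle c,x-v\rangle=\sum_{i\in B}\lambda_i(\langle a^i,x\rangle-b_i)\le0,$$
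with equality only for $x=v$. Hence every vertex occurs among the $u(c)$. $\square$

Fix a vector $\xi$ whose coordinates in every basis $B$ satisfy

$$\xi=\sum_{i\in B}\xi^B_ia^i,\qquad0<|\xi_i^B|<1. \tag{2.3}$$

Any sufficiently short vector outside a certain finite union of hyperplanes will do. An explicit choice is given in Remark 2.7. Write $a(I)=\sum_{i\in I}a^i$ for $I\subset\{1,\dots,M\}$, with $a(\emptyset)=0$, and define

$$C_0=\{a(I)+\xi\mid|I|\le k\}\ \cup\ \{a(I)-\xi\mid|I|\le l\}. \tag{2.4}$$

This set depends only on the normals $a^i$ and on $\xi$.

**THEOREM 2.6.** *The set $C_0$ is complete for every nonempty bounded $P(b)$, and*

$$|C_0|\le\sum_{j=0}^k\binom Mj+\sum_{j=0}^l\binom Mj\le U(M+n,n). \tag{2.5}$$

*Suppose that Assumption 2.1 holds, that $F(z)=P(b)$, and that either $f$ is linear or (CQ) holds. Then, for any choice of solutions of (2.1), $z$ is a global solution of (RP) if and only if (T) holds with $C=C_0$.*

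*Proof.* For a basis $B$ and a sign $\sigma\in\{+1,-1\}$, let $B_\sigma=\{i\in B\mid\sigma\xi_i^B<0\}$. We claim that

$$B_\sigma\subset I\subset B\quad\Longrightarrow\quad a(I)+\sigma\xi\in K_B. \tag{2.6}$$

Indeed, for $i\in I$ the $i$th coordinate of $a(I)+\sigma\xi$ in the basis $B$ is $1+\sigma\xi_i^B>0$. For $i\in B\setminus I$ it is $\sigma\xi_i^B$, which is positive because $i\notin B_\sigma$.

The sets $B_{+1}$ and $B_{-1}$ partition $B$, and $|B|=k+l+1$. Hence $|B_{+1}|\le k$ or $|B_{-1}|\le l$. In either case, (2.6) with $I=B_\sigma$ gives a point of $C_0\cap K_B$. So $C_0$ is complete by Lemma 2.5.

The first inequality of (2.5) is immediate. The second follows from
$$\sum_{j\le k}\binom Mj\le\sum_{j\le k}\binom Mj\binom k{k-j}=\binom{M+k}k$$
and the same estimate for $l$. The last assertion is now a case of Proposition 2.3. $\square$

*Remark 2.7.* Suppose that the $a^i$ have integer entries of absolute value at most $\Delta$. Then one can take
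$$\xi=(\tau^{-1},\dots,\tau^{-n})^\top,\qquad\tau=n!\,\Delta^n+1.$$
By Cramer's rule, $\xi_i^B=\delta^{-1}\sum_jp_j\tau^{-j}$. Here $\delta$ is a nonzero integer, and the $p_j$ are integers, not all zero, with $|p_j|\le\tau-1$. The sum has absolute value less than $1$. Its first nonzero term is larger in absolute value than all the later terms together, so (2.3) holds. Each objective in $C_0$ thus has polynomial encoding length.

*Example 2.8.* Let
$$S=[-1,1]\times[-\tfrac12,\tfrac12],\qquad f(x)=x_1,\qquad g(x)=\max\{|x_1|,|x_2|\}-1,$$
and let $z=(1,0)^\top$. Here $F(z)=S\subset\{g\le0\}$, so (1.1) holds. Yet $z$ is not a global solution; this is possible because (CQ) fails.

Take the four unit normals of $S$ and $\xi=(1/3,1/9)^\top$. Then $-\xi\in C_0$ and $u(-\xi)=(-1,-1/2)^\top$. At this point $g=0$ and $f<f(z)$, so (T) rejects $z$.

When $M$ is small compared with $n^2$, the bound (2.5) can be much larger than $U(M,n)$. A random choice of the sets $I$ removes most of this loss.

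**THEOREM 2.9.** *Put $s=M-n$, $q=k/(k+s)$ and $L=16\sqrt k\binom{k+s}k$. Let $c=a(I)+\sigma\xi$, where $I$ contains each index independently with probability $q$, and $\sigma$ is an independent uniform sign. Then*
$$\Pr(c\in K_B)\ge1/L\quad\text{for every basis } B.$$
*For $0<\delta\le1$, a set of*

$$\Big\lceil L\ln\Big(\tbinom Mn/\delta\Big)\Big\rceil \tag{2.7}$$

*independent copies of $c$ is, with probability greater than $1-\delta$, complete for all nonempty bounded $P(b)$ simultaneously. In that event it can replace $C_0$ in the optimality condition of Theorem 2.6.*

*Proof.* Fix $B$. For at least one of the two signs, $|B_\sigma|\le k$. There are $s$ indices outside $B$, so (2.6) gives
$$\Pr(c\in K_B)\ge\tfrac12q^k(1-q)^s.$$

Let $X$ be binomial with parameters $k+s$ and $q$. Its mean and its mode equal $k$, and its variance $v=ks/(k+s)$ lies in $[1/2,k]$. By Chebyshev's inequality, $\Pr(|X-k|<2\sqrt v)\ge3/4$. This event involves at most $4\sqrt v+1\le6\sqrt v$ integer values. Therefore
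$$\binom{k+s}kq^k(1-q)^s=\Pr(X=k)\ge\frac1{8\sqrt k},$$
which proves the first assertion.

The probability that $J$ independent copies miss some $K_B$ is at most $\binom Mn(1-1/L)^J<\binom Mne^{-J/L}$. For $J$ as in (2.7), the last expression is at most $\delta$. Lemma 2.5 and Proposition 2.3 complete the proof. $\square$

*Remark 2.10.* Suppose that $\{g\le0\}$ is bounded and that $g$ is negative somewhere. By the Karush–Kuhn–Tucker theorem, each $c\ne0$ is a positive multiple of a subgradient of $g$ at a maximizer $y$ of $\langle c,\cdot\rangle$ on $\{g\le0\}$, and $g(y)=0$. So the problems (2.1) with $c\neq0$ are among the linearized problems in (1.1).

*Remark 2.11.* Onn and Rothblum [13] reduce convex maximization to linear programs chosen in advance, using the zonotope generated by the edge directions (see also [14, Lemmas 2.1 and 2.2]). The family (2.2) has at most $\binom M{n-1}$ edge directions, which gives the bound quoted in the introduction. Their main concern is objectives of low rank, which we do not treat.

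The sign argument in Theorem 2.6 is the one Seidel [15] used to count vertices. The set (2.4) also generalizes the device of Katchalski and Meir [10], who pierce all triangles spanned by a planar point set with slightly displaced copies of its points. Stabbing problems in higher dimensions were considered by Cano, Hurtado and Urrutia (see [16] and the references there). We claim no priority for the order of magnitude of the purely geometric piercing bound in fixed dimension.

The sampling estimate in Theorem 2.9 is of the kind used by Tuza [21] and by Clarkson and Shor [3]. Random level points and random objectives appear in [6] and [7]. The success probability in Theorem 2.9 is bounded below in terms of $M$ and $n$ alone, however narrow the normal cones are.

## 3. Algorithm and its finite convergence

From now on,
$$f(x)=\langle d,x\rangle,\qquad S=\{x\mid Ax\le b\},$$
where $S$ is a polytope and $A$ has rows $a^1,\dots,a^m$. With $a^{m+1}=d$, all the sets $F(z)$ have the form (2.2) with the same $M=m+1$ normals. One set $C_0$ therefore serves at every iteration.

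In this section $g$ is an arbitrary convex function. We combine the scheme of [18, 19] with a descent along edges, as in the method of Hillestad and Jacobsen [8]. Let $z^0\in D$ and $\nu=0$.

**ALGORITHM 3.1.**

*Step 1.* If $f(z^\nu)=\min_Sf$, stop.

*Step 2.* For each $c\in C_0$, find a vertex solution $u(c)$ of (2.1) with $z=z^\nu$. If (T) holds, stop.

*Step 3.* Take a point $u=u(c)$ that violates (T). Follow a path of edges of $F(z^\nu)$, along which $f$ strictly decreases, from $u$ to a minimizer of $f$. Let $z^{\nu+1}$ be the last point of the path at which $g\ge0$.

*Step 4.* Set $\nu:=\nu+1$ and return to Step 1.

**PROPOSITION 3.2.** *If $S$ has $E$ edges, the algorithm stops at a global solution after at most $E+1$ executions of Step 3.*

*Proof.* The final point is a global solution by Theorem 2.6.

In Step 3, either $g(u)\ge0$ and $f(u)<f(z^\nu)$, or $g(u)>0$ and $f(u)=f(z^\nu)>\min_Sf$. In the second case an initial segment of the path is feasible. In both cases $z^{\nu+1}\in D$ and $f(z^{\nu+1})<f(z^\nu)$.

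If $z^{\nu+1}$ is the end of the path, the algorithm stops at Step 1. Otherwise $z^{\nu+1}$ lies on an edge $[p,p']$ of the path with $f(p')<f(z^{\nu+1})$, and $g<0$ on $]z^{\nu+1},p']$. The constraint $f(x)\le f(z^\nu)$ is inactive on $]p,p']$. Hence $[p,p']$ is contained in an edge of $S$ with lower endpoint $p'$, and $z^{\nu+1}$ is the unique best feasible point of that edge. Since the values $f(z^\nu)$ strictly decrease, no edge of $S$ occurs twice. $\square$

## 4. The size of resolving sets

We now turn to the problem

$$\text{minimize }\langle d,x\rangle\quad\text{subject to } Ax\le b,\quad g(x)=\tfrac12\langle Qx,x\rangle-\gamma\ge0, \tag{LRCP}$$

where $A$ is an $m\times n$ matrix, $Q$ is symmetric positive definite, and $\gamma>0$. Call $b$ *admissible* if the hypotheses of [19] hold: $S$ is a full-dimensional polytope, $D\neq\emptyset$, (CQ) holds, and $g=0$ at every global solution.

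For a level point $v$, the algorithm of [18, 19] solves (2.1) with $c=\nabla g(v)$. For the solution $u$ it then checks whether
$$\max\{\langle\nabla g(y),u-y\rangle\mid g(y)=0\}=(2\gamma\langle Qu,u\rangle)^{1/2}-2\gamma$$
is positive. This happens exactly when $g(u)>0$.

*Definition 4.1.* A finite set $R\subset\{g=0\}$ is a *uniform resolving set* for $(A,d,Q,\gamma)$ if
$$\max_{v\in R}g\big(u(\nabla g(v))\big)>0$$
for every admissible $b$, every $z\in D$ that is not a global solution, and every choice of solutions of (2.1). We denote by $\rho(m,n)$ the least integer such that every $(A,d,Q,\gamma)$ has a uniform resolving set with at most that many points.

Every $c\ne0$ is a positive multiple of the gradient of $g$ at the level point

$$v(c)=\Big(\frac{2\gamma}{\langle Q^{-1}c,c\rangle}\Big)^{1/2}Q^{-1}c. \tag{4.1}$$

The set of [19, Proposition 4.1] is $\{v(a^1),\dots,v(a^m),v(d)\}$, which is also independent of $b$ and $z$. However, its linearized problems may have whole facets as solution sets. The proof in [19] selects a particular solution by using a feasible point better than $z$, and other solutions need not work.

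*Example 4.2.* Let $g(x)=(\|x\|^2-1)/2$ and $d=(0,1)^\top$. Let $S$ be the triangle with vertices
$$w=(0,0)^\top,\qquad p=(-\tfrac43,\tfrac15)^\top,\qquad p'=(\tfrac43,1)^\top.$$
A point $y\in S$ on the unit circle has either $y_1\le-4/5$ and $y_2\ge0$, or $y_1,y_2>0$. So (CQ) holds, with $h=p$ or $h=p'$, respectively.

The point $z=(4/5,3/5)^\top$ is feasible, and $p$ is feasible and better. The set $F(z)$ is the quadrilateral with consecutive vertices $w,z,z',p$, where $z'=(0,3/5)^\top$. The solution sets of (2.1) for $a^1,a^2,a^3,d$ are its four sides. Each side contains $w$ or $z'$, and $g$ is negative at both points. With these solutions, the nonoptimality of $z$ goes undetected.

**THEOREM 4.3.** *For all $m>n\ge2$,*

$$U(m,n)-2\le\rho(m,n)\le\min\{U(m+n+1,n),\ 35\,n^{3/2}(\ln n)\,U(m,n)\}. \tag{4.2}$$

*In particular, $\rho(m,n)/U(m,n)\to1$ as $m/n^2\to\infty$. The lower bound holds even if $g(x)=(\|x\|^2-1)/2$ and only local solutions $z$ with $g(z)=0$ are tested.*

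*Proof.* Write $U=U(m,n)$.

*Upper bounds.* Suppose that $C$ is complete for all polytopes (2.2) with normals $a^1,\dots,a^m,d$ because it meets every cone $K_B$. The zero vector lies in no $K_B$ and may be discarded. A feasible point that is not a global solution satisfies Assumption 2.1. By Proposition 2.3(ii), the set $\{v(c)\mid c\in C\}$ is therefore a uniform resolving set.

Taking $C=C_0$ gives $\rho(m,n)\le U(m+n+1,n)$. For $j\in\{k,l\}$,

$$\frac{\binom{m+1+j}j}{\binom{m-n+j}j}=\prod_{i=1}^j\Big(1+\frac{n+1}{m-n+i}\Big)\le\exp\frac{n(n+1)}{2(m-n+1)}. \tag{4.3}$$

The right-hand side thus bounds $\rho(m,n)/U$. It tends to $1$ as $m/n^2\to\infty$. Since $U\ge m-n+2$, the asymptotic assertion will follow from the lower bound.

For $m\ge n^2$, the right-hand side of (4.3) is at most $e$, which gives the second upper bound. For $m<n^2$, apply Theorem 2.9 with $M=m+1$, $s=m+1-n$ and $\delta=1$. We have
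$$\binom{k+s}k\le\frac{k+s}s\,U,\qquad\ln\binom Mn\le\min\{n,s\}\ln M\le2\min\{n,s\}\ln n,$$
and $(k+s)\min\{n,s\}/s\le k+n\le3n/2$. Consequently,
$$\rho(m,n)\le1+16\sqrt{n/2}\cdot3n(\ln n)\,U\le35\,n^{3/2}(\ln n)\,U.$$

*Lower bound.* We construct $U-2$ instances with the same $A$ and $d$, such that no level point serves two of them.

*Step 1.* We first find an $n$-dimensional polytope $P$ with $m$ facets and vertices $p^0,\dots,p^{U-1}$ that has the following property:

$(*)$ for each $j\ge1$, some Euclidean ball has $p^0$ and $p^j$ on its boundary and all other vertices in its interior.

Start with an $n$-dimensional polytope $P_0$ that has $m$ facets and vertices $x^0,\dots,x^{U-1}$. Choose affine coordinates such that $x^0=0$ and $x_n>0$ on $P_0\setminus\{0\}$. For $t\ge0$ put
$$\Phi_t(x)=\frac{(x_1,\dots,x_{n-1},1)^\top}{x_n+t}.$$
For $t>0$ this is an invertible projective map whose denominator is positive on $P_0$. So $\Phi_t(P_0)$ is a polytope with $m$ facets and vertices $p^i(t)=\Phi_t(x^i)$. We have $p^0(t)=(0,\dots,0,1/t)^\top$, and $p^i(t)\to\Phi_0(x^i)$ as $t\downarrow0$ for $i\ge1$.

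Fix $j\ge1$. Take an affine function $\ell(x)=\langle\alpha,x\rangle+\beta$ that vanishes at $x^j$ and is negative at all other vertices. In particular, $\beta=\ell(0)<0$. Put $c=(\alpha_1,\dots,\alpha_{n-1},\beta)^\top$. Then $\langle c,\Phi_0(x)\rangle=\ell(x)/x_n-\alpha_n$, and so

$$\langle c,\Phi_0(x^i)-\Phi_0(x^j)\rangle<0\qquad(i\ne0,j). \tag{4.4}$$

Define
$$\psi_t(x)=\langle c,x-p^j(t)\rangle+\kappa_t\|x-p^j(t)\|^2,\qquad\kappa_t=-\frac{\langle c,p^0(t)-p^j(t)\rangle}{\|p^0(t)-p^j(t)\|^2}.$$
Since $\kappa_t=-\beta t+O(t^2)$, the set $\{\psi_t\le0\}$ is a ball for small $t>0$. The function $\psi_t$ vanishes at $p^0(t)$ and $p^j(t)$. By (4.4) and $\kappa_t\to0$, it is negative at all other vertices for small $t$. One value of $t$ works for all $j$, and $P=\Phi_t(P_0)$ satisfies $(*)$.

*Step 2.* Let the rows of $A$ be the outer facet normals of $P$. Let $G_i$ be the set of vectors $c$ for which $p^i$ is the unique maximizer of $\langle c,\cdot\rangle$ on $P$. The cones $G_i$ are nonempty, open and pairwise disjoint. Choose $d\in G_0$ taking distinct values at the vertices, and number the vertices so that $p^{U-1}$ is the minimizer.

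Fix $j\in\{1,\dots,U-2\}$. Let $o$ and $r_0$ be the centre and radius of the ball in $(*)$. The polytope $P$ lies in this ball and meets its boundary only at $p^0$ and $p^j$. Also, $p^i-o\in G_i$ for $i=0,j$. Hence there are disjoint open neighbourhoods $V_0$ of $p^0$ and $V_j$ of $p^j$ such that

$$V_i-o\subset G_i\qquad(i=0,j), \tag{4.5}$$

$$\langle d,x\rangle>\langle d,x'\rangle\quad\text{for } x\in V_0,\ \ x'\in V_j\cup\{p^1,\dots,p^{U-1}\}. \tag{4.6}$$

By compactness, there is $r\in\,]0,r_0[$ such that the open ball with centre $o$ and radius $r$ contains $P\setminus(V_0\cup V_j)$ and all vertices other than $p^0,p^j$. Consider (RP) with
$$S=P,\qquad f(x)=\langle d,x\rangle,\qquad g(x)=\tfrac12\big(\|x-o\|^2/r^2-1\big).$$
The substitution $x\mapsto(x-o)/r$ turns this into (LRCP) with the unit ball. It preserves $A$, $d$ and the cones $G_i$, so only the right-hand side depends on $j$. We keep the original coordinates for the rest of the argument.

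This instance is admissible. We have $p^0,p^j\in D\subset V_0\cup V_j$. If $y\in P$ and $g(y)=0$, then $y\in V_i$ for some $i\in\{0,j\}$, and $y\ne p^i$. By (4.5), $\langle y-o,p^i-y\rangle>0$, which is (CQ). A global solution with $g>0$ would be a local, and hence a global, minimizer of $f$ on $P$. But the only such point is $p^{U-1}$, which is infeasible.

*Step 3.* The set $D\cap V_0=D\setminus V_j$ is compact and contains $p^0$. Let $z$ minimize $f$ on it. Then $z$ is a local solution. It is not global, because $p^j$ is feasible and is better by (4.6).

Every $x\in P$ with $f(x)=f(z)$ satisfies $g(x)\le0$. Otherwise $x\in D$, and $x\in V_0$ by (4.6). A short step from $x$ towards $p^{U-1}$ would then stay in $D\cap V_0$ and decrease $f$, contrary to the choice of $z$. In particular, $g(z)=0$.

A vertex of $F(z)$ either lies on the hyperplane $f=f(z)$ or is one of $p^1,\dots,p^{U-1}$. Thus $p^j$ is the only vertex of $F(z)$ at which $g>0$.

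Near $p^j$, the polytopes $F(z)$ and $P$ coincide. So if $c\notin G_j$, then $p^j$ is not the unique solution of (2.1), and some other vertex is a solution. At that vertex $g\le0$.

It follows that the gradients at the points of a uniform resolving set must meet each of the disjoint cones $G_1,\dots,G_{U-2}$. Hence $\rho(m,n)\ge U-2$. $\square$

*Remark 4.4.* The lower bound also holds when ties are broken lexicographically. The proof uses only finitely many polytopes $F(z)$. On all of them, the lexicographically largest maximizer for $c$ is the unique maximizer for $c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^\top$ when $\varepsilon>0$ is small. These perturbed vectors must again meet $G_1,\dots,G_{U-2}$. For example, $U(m,3)-2=2m-6$, so $m+1$ points are too few already for $n=3$ and $m\ge8$.

## 5. Concluding remarks

When $F(z)$ is a polytope, the continuum of linearized problems in (1.1) can be replaced by the finite family (2.4). For a linear objective, the constraint qualification can be dropped as well. A convex piecewise linear objective reduces to the linear case by introducing one more variable.

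The underlying fact is that the cones $K_B$ of all bases can be pierced by about as many vectors as a single polytope can have vertices. In the worst case, independence of the right-hand side therefore costs a factor $1+o(1)$ when $m/n^2\to\infty$, and never more than $O(n^{3/2}\log n)$.

These results concern the size of an optimality condition fixed in advance. We do not claim a better running time than vertex enumeration [2] or the edge and pivoting methods of [8, 11]. The lower bound does not apply to sets computed from $b$ and $z$, nor to conditions of a different type, such as those in [4, 5, 9]. Polars of cyclic polytopes were used earlier for a lower bound in a different oracle model in [1]. The exact value of $\rho(m,n)$ remains undetermined, and we do not know whether $\rho(m,n)/U(m,n)$ is bounded by an absolute constant.

## References

[1] X. Bei, N. Chen, and S. Zhang, *Solving linear programming with constraints unknown*, arXiv:1304.1247.

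[2] B. Chazelle, *An optimal convex hull algorithm in any fixed dimension*, Discrete & Computational Geometry **10** (1993), 377–409.

[3] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete & Computational Geometry **4** (1989), 387–421.

[4] M. V. Dolgopolik, *New global optimality conditions for nonsmooth DC optimization problems*, arXiv:1808.03590.

[5] M. El Maghri and H. Sellak, *ε-optimality in reverse convex optimization*, arXiv:2506.00638.

[6] D. Fortin and I. Tseveendorj, *Global optimization and multi knapsack: a percolation algorithm*, European Journal of Operational Research **154** (2004), 46–56.

[7] W. Hare and S. Sun, *On the computation of the cosine measure in high dimensions*, arXiv:2506.19723.

[8] R. J. Hillestad and S. E. Jacobsen, *Linear programs with an additional reverse convex constraint*, Applied Mathematics and Optimization **6** (1980), 257–269.

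[9] J.-B. Hiriart-Urruty, *Conditions for global optimality 2*, Journal of Global Optimization **13** (1998), 349–367.

[10] M. Katchalski and A. Meir, *On empty triangles determined by points in the plane*, Acta Mathematica Hungarica **51** (1988), 323–328.

[11] T. Kuno and Y. Shiguro, *A polynomial-space finite algorithm for solving a class of reverse convex programs*, Technical Report CS-TR-07-8, University of Tsukuba, 2007.

[12] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.

[13] S. Onn and U. G. Rothblum, *Convex combinatorial optimization*, Discrete & Computational Geometry **32** (2004), 549–566.

[14] S. Onn and M. Rozenblit, *Convex integer optimization by constantly many linear counterparts*, arXiv:1208.5639.

[15] R. Seidel, *The upper bound theorem for polytopes: an easy proof of its asymptotic version*, Computational Geometry **5** (1995), 115–116.

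[16] P. Soberón, *Blocking codimension-one simplices on the moment curve*, arXiv:2608.09829.

[17] A. S. Strekalovsky, *Global optimality conditions for nonconvex optimization*, Journal of Global Optimization **12** (1998), 415–434.

[18] A. S. Strekalovsky and I. Tseveendorj, *Testing the ℜ-strategy for a reverse convex problem*, Journal of Global Optimization **13** (1998), 61–74.

[19] I. Tseveendorj, *Reverse convex problems: an approach based on optimality conditions*, Journal of Applied Mathematics and Decision Sciences **2006** (2006), Article ID 29023.

[20] H. Tuy, *Convex programs with an additional reverse convex constraint*, Journal of Optimization Theory and Applications **52** (1987), 463–486.

[21] Zs. Tuza, *Inequalities for two set systems with prescribed intersections*, Graphs and Combinatorics **3** (1987), 75–80.
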